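\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\step}[1]{\par\medskip\emph{Step #1}\ }

\title{Exact bandwidth conditions for estimating Bartlett's matrix in strong mixing processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CUSUM test of Azizzadeh and Rezakhah (2012) is standardized by a truncated estimator of Bartlett's matrix. That estimator is stated to be mean square consistent for bandwidths $O(n^b)$, $b<1/2$. We determine the true range. Consider strictly stationary processes with $E|X_0|^p<\infty$ and $\sum_k\alpha(k)^\theta<\infty$, where $0<\theta\le 1-4/p$. For every $1\le r\le2$ with $p>4r$, we find exactly which diverging bandwidth sequences give $L^r$ consistency for all such processes. An explicit example shows that the stated mean square result is false. Consistency in probability holds much more widely. We characterize the uniformly bounded lag windows that are consistent under the Doukhan--Massart--Rio condition on the squared process, with no smoothness assumption on the window. After centering, the truncated estimator is consistent under this condition for every diverging bandwidth $o(n)$, and the test keeps its null limit if Bartlett's matrix is nonsingular.
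\end{abstract}

\noindent MSC: Primary 62M10, 60F25, Secondary 62G20, 60E15.\\
Key words and Phrases: strong mixing, Bartlett's matrix, lag window, bandwidth, quadratic forms, CUSUM test.

\section{Introduction}

Inference on sample autocovariances requires their asymptotic covariance matrix, which goes back to Bartlett (1946). It is the long-run covariance matrix of the lagged products of the process, and without a model it is estimated by a lag window estimator.

Andrews (1991) proved mean square consistency of lag window estimators for all diverging bandwidths $h_n=o(n)$, assuming summable fourth cumulants. Hansen (1992), de Jong (2000) and Davidson (2020) worked with summands having $\nu\in(2,4]$ moments. Their results admit the truncated window, but the bandwidth is at best $o(n^{1-2/\nu})$. De Jong and Davidson (2000) reached $h_n=o(n)$ with little more than two moments. They require the kernel and its Fourier transform to be integrable, which excludes the Daniell window and the truncated window. Other dependence structures were treated by Jansson (2002) for linear processes, by Liu and Wu (2010) for functions of independent variables, and by Atchad\'e and Cattaneo (2011) for Markov chains. Azizzadeh and Rezakhah (2012), referred to below as AR, used a truncated estimator in a CUSUM test for changes in the autocovariances of a strong mixing process. Their theorems 2 and 3 assert mean square consistency for $h_n=O(n^b)$, $b<1/2$, under $8+\delta$ moments.

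These papers give sufficient conditions. Here we look for conditions that are also necessary. Throughout, $\{X_t\}$ is strictly stationary with $EX_0=0$ and $EX_0^4<\infty$. For $\sigma$-fields $\mathcal A$ and $\mathcal B$ put
\begin{equation}
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,
\end{equation}
and let $\alpha(k)=\alpha(\sigma\{X_t;t\le0\},\sigma\{X_t;t\ge k\})$. For $p>4$ and $0<\theta\le1-4/p$, let $\M(p,\theta)$ be the class of processes with
\begin{equation}
E|X_0|^p<\infty,\qquad \sum_{k\ge1}\alpha(k)^\theta<\infty .
\end{equation}
Write $Q_V(u)=\inf\{x\ge0:P(|V|>x)\le u\}$. By H\"older's inequality, every process in $\M(p,\theta)$ satisfies
\begin{equation}\label{dmr}
\sum_{k\ge1}\int_0^{\alpha(k)}Q_{X_0}(u)^4\,du<\infty .
\end{equation}
This is the condition of Doukhan, Massart and Rio (1994) for the functional central limit theorem, written for squares.

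Our first result gives the exact range of bandwidths for $L^r$ consistency on $\M(p,\theta)$, where $1\le r\le2$ and $p>4r$. It shows that theorems 2 and 3 of AR fail for every $\delta$. If $\delta<5$, they fail even for the bandwidth $n^{0.3}$ used in the simulations of that paper. The result also sharpens the classical mixing condition. When $p>8$ and $\alpha(k)=O(k^{-a})$, lemma 1 of Andrews (1991) gives mean square consistency for all diverging $h_n=o(n)$ if $a(1-8/p)>3$. For nonnegative kernels of compact support we replace $3$ by $2$, and no smaller constant is possible.

Our second result concerns arbitrary uniformly bounded windows. Such a window is consistent for all processes satisfying \eqref{dmr} if and only if it is consistent for all bounded finitely dependent processes, and we describe these windows explicitly. For stationary mixing processes, this removes both the kernel restrictions of de Jong and Davidson (2000) and the bandwidth restriction of Davidson (2020). Those papers also cover heterogeneous and near-epoch dependent data, which we do not. The main tool is a dimension-free inequality for bilinear forms in two weakly dependent vectors.

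Section 2 contains the theorems, the positive results and the consequence for the CUSUM test. Section 3 constructs the counterexample and evaluates the thresholds under the assumptions of AR. Section 4 concludes.

\section{Main results}

Fix $L\ge0$ and put
\[
Z_t=(X_t^2,X_tX_{t+1},\dots,X_tX_{t+L})^T,\quad \gamma=EZ_0,\quad Y_t=Z_t-\gamma,\quad \Gamma(l)=EY_0Y_l^T .
\]
Bartlett's matrix is $C=[c_{ij}]_{i,j=0}^L=\sum_{l\in\mathbb Z}\Gamma(l)$. A \emph{bandwidth} is a sequence of integers $h=h_n$ with $1\le h_n<n$ and $h_n\to\infty$. With $\bar Z=n^{-1}\sum_{t=1}^nZ_t$, the estimator (2.20) of AR is
\begin{equation}\label{bar}
\bar C_n=G_0+\sum_{l=1}^{h}\Big(1-\frac ln\Big)(G_l+G_l^T),\qquad G_l=\frac1n\sum_{t=1}^nZ_tZ_{t+l}^T-\bar Z\bar Z^T .
\end{equation}
The centered estimator with an even lag window $w_n$ is
\begin{equation}\label{hat}
\hat C_n=\frac1n\sum_{s,t=1}^nw_n(s-t)(Z_s-\bar Z)(Z_t-\bar Z)^T .
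\end{equation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $1\le r\le2$ and $p>4r$ define
\begin{equation}\label{beta}
\kappa=\frac{1-4r/p}{\theta},\qquad
\beta=\begin{cases}\kappa/r,&\kappa\le r-1,\\ (r-1)/(2r-1-\kappa),&r-1<\kappa<r,\\ 1,&\kappa\ge r.\end{cases}
\end{equation}
If $r=1$, then $\kappa\ge1$ and $\beta=1$.

\begin{theorem}\label{main}
Let $1\le r\le2$, $p>4r$ and $0<\theta\le1-4/p$. Let $h_n$ be a bandwidth and $w_n(l)=K(l/h_n)$, where $K:\mathbb R\to[0,1]$ is even, vanishes outside $[-1,1]$, and is continuous at $0$ with $K(0)=1$.
\begin{itemize}
\item[i)] $E|\hat C_n-C|^r\to0$ for every process in $\M(p,\theta)$ if and only if $h_n=O(n^\beta)$ and $h_n=o(n)$.
\item[ii)] $E|\bar C_n-C|^r\to0$ for every process in $\M(p,\theta)$ if and only if $h_n=O(n^\beta)$ and $h_n=o(n^{2/3})$.
\item[iii)] If $\beta<1$, then $\M(p,\theta)$ contains a martingale difference sequence with nonsingular $C$ for which both expectations tend to infinity whenever $h_n=\lfloor n^b\rfloor$ with $\beta<b<1$.
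\end{itemize}
\end{theorem}

The proof is given in subsection 2.2 and section 3. We begin with some notation and four lemmas.

The letters $m$ and $\ell$ always run over the dyadic numbers $1,2,4,\dots$. Constants implied by $\lesssim$ may depend on the process, on fixed parameters and on the assumed bounds for the weights, but not on $n$, $m$ or $\ell$. Put $\|V\|_{r,u}=(\int_0^uQ_V^r)^{1/r}$. We may take the probability space atomless, and then $\|V\|_{r,u}=\sup_{P(F)\le u}\|V\1_F\|_r$. Hence $\|\cdot\|_{r,u}$ obeys the triangle inequality. Since $Q_V$ is nonincreasing,
\[
\|V\|_{r,2u}\le2\|V\|_{r,u},\qquad \|V-EV\|_{r,u}\le2\|V\|_{r,u}.
\]

\begin{lemma}\label{cov}
Let $U$ and $V$ be measurable with respect to $\mathcal A$ and $\mathcal B$, where $\alpha(\mathcal A,\mathcal B)\le\alpha\le 1/4$.
\begin{itemize}
\item[i)] (Rio, 1993) If $U,V$ are real and integrable and $Q_UQ_V$ is integrable, then $|\mathrm{cov}(U,V)|\le4\int_0^\alpha Q_UQ_V$.
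\item[ii)] (Dehling and Philipp, 1982) If $U,V$ take values in the unit ball of a Euclidean space of any dimension, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\alpha$.
\end{itemize}
\end{lemma}

Let $\alpha_Y$ be the mixing coefficient of $\{Y_t\}$, and put
\[
Q=Q_{|Y_0|},\qquad \omega_r(m)=\int_0^{\alpha_Y(m)}Q^{2r}.
\]
We have $\alpha_Y(k)\le\alpha(k-L)$ for $k>L$, and $|Z_0|\le\sum_{i=0}^LX_i^2$. So \eqref{dmr} implies $\sum_k\int_0^{\alpha_Y(k)}Q^2<\infty$. By monotonicity and lemma \ref{cov}(i), it also implies
\begin{equation}\label{sums}
\sum_mm\,\omega_1(m)<\infty,\qquad \sum_k\alpha_Y(k)<\infty,\qquad \sum_l|\Gamma(l)|<\infty .
\end{equation}

The next lemma is the key estimate. Neither the dimension nor the rank of the matrix appears in it.

\begin{lemma}\label{bil}
Let $\xi,\eta$ be random vectors in $\mathbb R^d$ with $\alpha=\alpha(\sigma(\xi),\sigma(\eta))$. Suppose that $|\xi|^2\le T$ and $|\eta|^2\le T$, and that the eigenvalues of $E\xi\xi^T$ and $E\eta\eta^T$ are at most $\sigma^2$. Let $B=\xi^TA\eta$, where $A$ is a matrix with $|A|\le1$. Then there is an event $G$ such that
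\[
EB^2\1_G\le c\,\sigma^4,\qquad E|B|\1_{G^c}\le c\,\alpha T,
\]
where $c$ is an absolute constant.
\end{lemma}

\pf{Lemma \ref{bil}}
By scaling, take $\sigma=1$. Let $P'$ and $E'$ refer to the product of the laws of $\xi$ and $\eta$. Then $E'B^2\le|A|^2\le1$. This settles the case $\alpha=0$, so let $\alpha>0$.

Write $A=O_1^T\Lambda O_2$, with $O_1,O_2$ orthogonal and $\Lambda$ diagonal and nonnegative. Put $U=\Lambda^{1/2}O_1\xi$ and $V=\Lambda^{1/2}O_2\eta$. Then $B=\langle U,V\rangle$ and $|U|^2,|V|^2\le T$. The Cauchy--Schwarz inequality gives $|U|^2\le|\xi|\,|\Lambda O_1\xi|$. Since $E|\Lambda O_1\xi|^2\le1$, and likewise for $\eta$,
\begin{equation}\label{four}
E|U|^4\le T,\qquad E|V|^4\le T .
\end{equation}
For $i,k\in\mathbb Z$ put
\[
u_i=\1\{2^{i-1}<|U|\le2^i\},\quad v_i=\1\{2^{i-1}<|V|\le2^i\},\quad E_k=\Big\{\sum_iu_iv_{k-i}=1\Big\}.
\]
The events $E_k$ are disjoint and cover $\{B\ne0\}$. On $E_k$ we have $|U||V|>2^{k-2}$, so $E_k$ is empty unless $2^k<4T$. As $U$ and $V$ are bounded, only finitely many $i$ contribute to a given $k$.

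Apply lemma \ref{cov}(ii) to the vectors $(u_i)_i$ and $(v_{k-i})_i$. With \eqref{four} and Markov's inequality this gives
\begin{equation}\label{pk}
P(E_k)\le P'(E_k)+10\alpha\le256\,T^216^{-k}+10\alpha .
\end{equation}
Next apply it to $(4^{-i}u_iUU^T)_i$ and $(4^{i-k}v_{k-i}VV^T)_i$. These have norm at most one, and their inner product is $4^{-k}B^2\1_{E_k}$. Therefore
\begin{equation}\label{bk}
EB^2\1_{E_k}\le E'B^2\1_{E_k}+10\alpha4^k .
\end{equation}

Let $G$ be the union of the $E_k$ with $\alpha4^k\le1$. Summing \eqref{bk} gives $EB^2\1_G\le1+40/3$. For the other $k$, the right side of \eqref{bk} is at most $11\alpha4^k$. So by \eqref{pk} and the Cauchy--Schwarz inequality,
\[
E|B|\1_{G^c}\le\sum_{\alpha^{-1/2}<2^k<4T}\sqrt{11\alpha}\;2^k\big(16\,T4^{-k}+\sqrt{10\alpha}\big)\le c\,\alpha T.\qquad\Box
\]

\begin{lemma}\label{block}
Assume \eqref{dmr} and $E|Y_0|^{2r}<\infty$, where $1\le r\le2$. Let $y_t,z_t$ be two coordinates of $Y_t$, possibly equal. Let $I,J$ be intervals of $m$ integers with $\min J-\max I\ge m$. Put
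\[
B=\sum_{s\in I,\,t\in J}a_{st}y_sz_t,\qquad H^2=\sum_{s\in I,\,t\in J}a_{st}^2 .
\]
Then $B=B'+B''$, where $\|B'\|_2\lesssim H$ and $\|B''\|_r\lesssim Hm\,\omega_r(m)^{1/r}$. Moreover, for all $u\in[0,1]$,
\begin{equation}\label{crude}
\|B\|_{r,u}\le Hm\Big(\int_0^uQ^{2r}\Big)^{1/r}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{block}}
Take $H=1$, $\xi=(y_s)_{s\in I}$ and $\eta=(z_t)_{t\in J}$. By the triangle inequality, the $\|\cdot\|_{r,u}$ norms of $|\xi|^2$ and $|\eta|^2$ are at most $m(\int_0^uQ^{2r})^{1/r}$. Since $|B|\le(|\xi|^2+|\eta|^2)/2$, this proves \eqref{crude}.

The eigenvalues of $E\xi\xi^T$ and $E\eta\eta^T$ are at most $\sigma^2=1+\sum_l|\Gamma(l)|$. Write $\alpha=\alpha_Y(m)$. If $\alpha=0$, take $B'=B$. Otherwise put $T=m(\omega_r(m)/\alpha)^{1/r}$. The bound above with $u=\alpha$ gives $Q_{|\xi|^2}(\alpha)\le T$, and the same holds for $\eta$. Hence the event $F=\{\max(|\xi|^2,|\eta|^2)>T\}$ has probability at most $2\alpha$. By \eqref{crude}, $\|B\1_F\|_r\le2m\,\omega_r(m)^{1/r}$.

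The variable $B\1_{F^c}$ is the same bilinear form in $\xi\1\{|\xi|^2\le T\}$ and $\eta\1\{|\eta|^2\le T\}$. Truncation does not increase the second moment matrices, so lemma \ref{bil} supplies an event $G$. Put $B'=B\1_{F^c\cap G}$. Then $\|B'\|_2\lesssim1$. Since $|B|\le T$ on $F^c$,
\[
E|B|^r\1_{F^c\cap G^c}\le c\,\alpha T^r=c\,m^r\omega_r(m).\qquad\Box
\]

The last lemma is a moment inequality of a familiar type; compare Rio (2017). We prove the form that we need.

\begin{lemma}\label{mz}
Let $1<r\le2$, and let $V_1,\dots,V_N$ be centered real variables in $L^r$ with mixing coefficients at most $\alpha_V(k)$. Then
\[
E\Big|\sum_{i=1}^NV_i\Big|^r\le2\sum_{i=1}^NE|V_i|^r+16N\sum_{k<N,\ k\ \mathrm{dyadic}}k^{r-1}\max_i\|V_i\|_{r,\alpha_V(k)}^r .
\]
\end{lemma}

\pf{Lemma \ref{mz}}
The function $\phi(x)=\mathrm{sign}(x)|x|^{r-1}$ satisfies $|\phi(x)-\phi(y)|\le2|x-y|^{r-1}$. Integration gives $|x+y|^r\le|x|^r+r\phi(x)y+2|y|^r$. Let $S_i=V_1+\dots+V_i$, with $S_i=0$ for $i\le0$. Then
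\[
E|S_N|^r\le2\sum_iE|V_i|^r+r\sum_iE\phi(S_{i-1})V_i .
\]
Now $\phi(S_{i-1})$ is the sum of $\phi(S_{i-k})-\phi(S_{i-2k})$ over dyadic $k<i$. This difference depends only on $V_1,\dots,V_{i-k}$. By lemma \ref{cov}(i) and H\"older's inequality, its covariance with $V_i$ is at most
\[
8\,\|S_{i-k}-S_{i-2k}\|_{r,\alpha_V(k)}^{r-1}\|V_i\|_{r,\alpha_V(k)}\le8k^{r-1}\max_j\|V_j\|_{r,\alpha_V(k)}^r.\qquad\Box
\]

\subsection{Laws of large numbers for quadratic forms}

Let $A_n=[a_{st}]$ be a nonrandom square matrix of order at most $2n$, and put
\begin{equation}\label{form}
F_n=\frac1n\sum_{s,t}a_{st}Y_sY_t^T .
\end{equation}

\begin{theorem}\label{quad}
\begin{itemize}
\item[i)] Assume \eqref{dmr}. If the entries of the $A_n$ are uniformly bounded and $|A_n|=o(n)$, then $E|F_n-EF_n|\to0$.
\item[ii)] Let the process belong to $\M(p,\theta)$, with $1<r\le2$ and $p>4r$. Let $h$ be a bandwidth with $h=o(n)$ and $h=O(n^\beta)$. If
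\begin{equation}\label{band}
|a_{st}|\lesssim\1\{|s-t|\le h\}+h/n,
\end{equation}
then $E|F_n-EF_n|^r\to0$.
\end{itemize}
\end{theorem}

\pf{Theorem \ref{quad}}
It is enough to treat one entry $n^{-1}\sum a_{st}y_sz_t$. We take $r=1$ in part (i), and proceed in three steps.

\step{1: Decomposition into blocks.}
For fixed $l$ and uniformly bounded weights,
\begin{equation}\label{fixed}
\Big\|\frac1n\sum_sa_{s,s+l}(y_sz_{s+l}-Ey_sz_{s+l})\Big\|_r\to0 .
\end{equation}
To see this, truncate the products at a level $M$. The variance of the truncated average tends to zero by lemma \ref{cov}. The $L^r$ norm of the remainder tends to zero as $M\to\infty$, uniformly in $n$. We may therefore discard the pairs with $|s-t|\le1$. By exchanging $y$ and $z$, it suffices to consider $t-s\ge2$.

We use a Whitney decomposition. Define the \emph{scale} of $(s,t)$ as the largest dyadic $m$ for which $d=\lceil t/m\rceil-\lceil s/m\rceil\ge2$. By maximality $d\in\{2,3\}$, so $m<t-s<4m$. Group the pairs of scale $m$ according to $d$ and $i=\lceil s/m\rceil$. Each group gives a block $B$ as in lemma \ref{block}, with $I=((i-1)m,im]$ and $J=I+dm$, where absent pairs get weight zero.

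Sort the blocks of scale $m$ into ten families, according to $d$ and the residue of $i$ modulo $5$. A family $B_1,B_2,\dots$, listed in time order, has at most $2n/m$ members. Its mixing coefficient at lag $k$ is at most $\alpha_Y((5k-4)m)\le\alpha_Y(km)$. The norms $H_j$ of its coefficient matrices satisfy $H_j\lesssim m$. We write $S_m=n^{-1}\sum_j(B_j-EB_j)$ for the contribution of any one family.

\step{2: Proof of (i).}
Choose positive $\varepsilon_n\to0$ with $|A_n|\le\varepsilon_nn$, and put $\varepsilon^2=\min(m/n,\varepsilon_n^2)$. Then $\sum_jH_j\lesssim n$ and $\sum_jH_j^2\lesssim\varepsilon^2n^2$. Let $B_j^*$ be $B_j$ clipped to $[-\lambda H_j,\lambda H_j]$. By lemma \ref{block},
\[
E|B_j-B_j^*|\le E(|B_j'|-\lambda H_j)_++E|B_j''|\lesssim H_j\{\lambda^{-1}+m\,\omega_1(m)\}.
\]
By lemma \ref{cov}(ii) and \eqref{sums}, $\mathrm{var}(\sum_jB_j^*)\lesssim\lambda^2\sum_jH_j^2$. Taking $\lambda=\varepsilon^{-1/2}$, we obtain
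\[
E|S_m|\lesssim\lambda\varepsilon+\lambda^{-1}+m\,\omega_1(m)\lesssim\varepsilon_n^{1/4}(m/n)^{1/8}+m\,\omega_1(m).
\]
Sum this over $m_0\le m<2n$. The scales below $m_0$ involve finitely many lags and are covered by \eqref{fixed}. Hence
\[
\limsup_nE|F_n-EF_n|\lesssim\sum_{m\ge m_0}m\,\omega_1(m).
\]
By \eqref{sums}, the right side tends to zero as $m_0\to\infty$.

\step{3: Proof of (ii).}
We first show that
\begin{equation}\label{kap}
\sum_\ell\ell^\kappa\omega_r(\ell)<\infty .
\end{equation}
The sum equals $\int_0^1DQ^{2r}$, where $D(u)=\sum_\ell\ell^\kappa\1\{u<\alpha_Y(\ell)\}$. A geometric sum is comparable with its largest term, so
\[
\int_0^1D^{1/(\kappa\theta)}\lesssim\sum_\ell\{\ell\,\alpha_Y(\ell)^\theta\}^{1/\theta}.
\]
This is finite, because $\sum_\ell\ell\,\alpha_Y(\ell)^\theta<\infty$ and $\theta<1$. Also $Q^{2r}\in L^{p/(4r)}$ and $\kappa\theta+4r/p=1$. H\"older's inequality now gives \eqref{kap}.

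By lemma \ref{block},
\[
E|B_j|^r\lesssim m^r+m^{2r}\omega_r(m),\qquad \|B_j-EB_j\|_{r,\alpha_Y(km)}^r\lesssim m^{2r}\omega_r(km).
\]
So lemma \ref{mz} yields
\begin{equation}\label{sm}
E|S_m|^r\lesssim(m/n)^{r-1}+m^rn^{1-r}\sum_{m\le\ell\le2n}\ell^{r-1}\omega_r(\ell).
\end{equation}
Put
\begin{equation}\label{g}
\kappa'=\min(\kappa,r),\qquad g=\min(r,\,2r-1-\kappa')\in(0,r].
\end{equation}
By \eqref{kap}, $\tau_m=\sum_{\ell\ge m}\ell^{\kappa'}\omega_r(\ell)$ tends to zero. In \eqref{sm}, bound $\ell^{r-1-\kappa'}$ by its value at $2n$ if $\kappa'\le r-1$, and by its value at $m$ otherwise. By \eqref{beta}, both cases give
\[
\|S_m\|_r\lesssim(m/n)^{1-1/r}+\tau_m^{1/r}(m/n^\beta)^{g/r}.
\]

Since $h\to\infty$, the sum of these bounds over $m<h$ is
\[
O\big((h/n)^{1-1/r}\big)+o\big((h/n^\beta)^{g/r}\big)=o(1).
\]
At the scales $h\le m<2n$ all weights are $O(h/n)$, so the bound gains a factor $h/n$. These scales contribute $O(h/n)+o\big((h/n)\,n^{(1-\beta)g/r}\big)$. This also tends to zero, because $h/n\le(h/n)^{g/r}$ and $h=O(n^\beta)$. $\Box$

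\subsection{Consistent lag windows}

Both estimators have the form $n^{-1}\sum a_{st}Z_sZ_t^T$ with a symmetric matrix $A_n$. For $\hat C_n$ the matrix has order $n$ and
\begin{equation}\label{ahat}
a_{st}=w_n(s-t)-f_s-f_t+\bar f,\qquad f_s=\frac1n\sum_{t=1}^nw_n(s-t),\quad\bar f=\frac1n\sum_{s=1}^nf_s .
\end{equation}
Its rows sum to zero, so $\hat C_n=F_n$. Adding a constant to $w_n$ does not change this matrix.

For $\bar C_n$ put $e_i=\sum_{l=i}^h(1-l/n)$. The matrix has order $n+h$ and
\begin{equation}\label{abar}
a_{st}=\Big(1-\frac{|s-t|}n\Big)\1\{|s-t|\le h,\ \min(s,t)\le n\}-\frac{1+2e_1}{n}\1\{\max(s,t)\le n\}.
\end{equation}
Substituting $Z_t=Y_t+\gamma$ in \eqref{bar} gives
\[
G_l=\frac1n\sum_{t=1}^nY_tY_{t+l}^T-\bar Y\bar Y^T+\frac\gamma n\sum_{i=1}^l(Y_{n+i}-Y_i)^T,\qquad \bar Y=\bar Z-\gamma .
\]
Therefore
\begin{equation}\label{edge}
\bar C_n=F_n+\gamma R_n^T+R_n\gamma^T,\qquad R_n=\frac1n\sum_{i=1}^he_i(Y_{n+i}-Y_i).
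\end{equation}
For either matrix,
\begin{equation}\label{mean}
EF_n=\sum_l\bar a_n(l)\Gamma(l),\qquad\bar a_n(l)=\frac1n\sum_sa_{s,s+l}.
\end{equation}

\begin{theorem}\label{win}
Let the $w_n$ be even with $\sup_{n,l}|w_n(l)|<\infty$. The following are equivalent.
\begin{itemize}
\item[a)] $E|\hat C_n-C|\to0$ for every process satisfying \eqref{dmr}.
\item[b)] $\hat C_n\to C$ in probability for every bounded, finitely dependent process.
\item[c)] There are constants $\mu_n$ such that $w_n(l)-\mu_n\to1$ for each $l$, and
\[
\sum_{|l|<n}(w_n(l)-\mu_n)^2=o(n).
\]
\end{itemize}
\end{theorem}

For any bandwidth $h=o(n)$, condition (c) holds with $\mu_n=0$ for the truncated window $\1\{|l|\le h\}$ and for the Daniell window $\sin(\pi l/h)/(\pi l/h)$.

\pf{Theorem \ref{win}}
Assume (c). The $\mu_n$ are bounded, so after subtracting them we may suppose that $\mu_n=0$. By the Cauchy--Schwarz inequality, $\max_s|f_s|\to0$. Thus $|A_n|=o(n)$, and $\bar a_n(l)$ is uniformly bounded and tends to $1$ for each $l$. By \eqref{sums} and \eqref{mean}, $EF_n\to C$, and theorem \ref{quad}(i) gives (a). Clearly (a) implies (b).

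Assume (b). Let $\zeta_t,\eta_t$ be independent symmetric signs, and consider
\begin{equation}\label{iid}
X_t=\zeta_t(2+\eta_t)^{1/2}.
\end{equation}
The coordinate of $Y_t$ with index $0$ is $\eta_t$. A polynomial $\Pi$ of degree at most two in independent signs satisfies $\|\Pi\|_4\le3\|\Pi\|_2$ (Bonami, 1970). By the Paley--Zygmund inequality, if such polynomials tend to zero in probability, then they do so in $L^2$. The $(0,0)$ entry of $\hat C_n$ has variance $2n^{-2}\sum_{s\ne t}a_{st}^2$, so $|A_n|=o(n)$.

Fix $1\le k<n$ and put $\Delta_s=f_{s+k}-f_s$ for $s\le n-k$. By \eqref{ahat}, $a_{st}-a_{s+k,t+k}=\Delta_s+\Delta_t$. Hence
\[
2(n-k)\sum_s\Delta_s^2\le\sum_{s,t}(\Delta_s+\Delta_t)^2\le4|A_n|^2 .
\]
Also $\sum_s\Delta_s^2\lesssim n-k$. Together these give $\sum_s\Delta_s^2\lesssim|A_n|$, uniformly in $k$. Summing over $k$,
\[
n\sum_s(f_s-\bar f)^2=\sum_{s<t}(f_t-f_s)^2=o(n^2).
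\]
Take $\mu_n=\bar f$ and $v_n=w_n-\mu_n$. Then $v_n(s-t)=a_{st}+(f_s-\bar f)+(f_t-\bar f)$, so $\sum_{|l|<n}(n-|l|)v_n(l)^2=o(n^2)$. For each $\epsilon>0$, the lags $|l|\le(1-\epsilon)n$ therefore contribute $o(n)$ to $\sum_{|l|<n} v_n(l)^2$. The other lags contribute $O(\epsilon n)$. This proves the second half of (c).

By theorem \ref{quad}(i) and \eqref{mean}, we now have $\hat C_n=\sum_lv_n(l)\Gamma(l)+o_P(1)$ for each bounded, finitely dependent process. For \eqref{iid}, (b) gives $v_n(0)\to1$. For $X_t=\zeta_t(3+\eta_t+\eta_{t+l})^{1/2}$ with $l\ge1$, it gives $2v_n(0)+2v_n(l)\to4$. So $v_n(l)\to1$. $\Box$

\begin{corollary}\label{two}
Let $h_n$ be a bandwidth. If $h_n=o(n^{2/3})$, then $E|\bar C_n-C|\to0$ for every process satisfying \eqref{dmr}. Otherwise $\bar C_n$ does not converge to $C$ in probability for the i.i.d. sequence \eqref{iid}.
\end{corollary}

\pf{Corollary \ref{two}}
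Let $h=o(n^{2/3})$. The matrix \eqref{abar} satisfies \eqref{band}, so $|A_n|^2\lesssim nh$. Also $\bar a_n(l)\to1$ for each $l$. Thus $F_n\to C$ in $L^1$. By \eqref{sums},
\begin{equation}\label{rn}
E|R_n|^2\lesssim n^{-2}\sum_ie_i^2\le h^3/n^2\to0,
\end{equation}
and the first assertion follows from \eqref{edge}.

For \eqref{iid}, the $(0,0)$ entry of $\bar C_n-C$ is a polynomial of degree at most two in the $\eta_t$. Its linear part is $4n^{-1}\sum_ie_i(\eta_{n+i}-\eta_i)$, which is orthogonal to the rest. Convergence in probability therefore forces $\sum_ie_i^2=o(n^2)$. For $i\le h/2$ we have $e_i\ge\sum_{l=i}^h(1-l/h)\ge h/8$. Hence $h^3=o(n^2)$. $\Box$

\pf{Theorem \ref{main}}
For $r=1$, sufficiency in (i) and (ii) follows from theorem \ref{win} and corollary \ref{two}. For $r>1$, both matrices satisfy \eqref{band}, and $EF_n\to C$ as above. Sufficiency then follows from theorem \ref{quad}(ii), together with \eqref{edge} and \eqref{rn}.

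The class $\M(p,\theta)$ contains all bounded, finitely dependent processes. So consistency of $\hat C_n$ implies condition (c) of theorem \ref{win}. There $\mu_n\to0$, because $w_n(0)=1$. Hence $h\lesssim\sum_lw_n(l)^2=o(n)$. For $\bar C_n$, the condition $h=o(n^{2/3})$ is necessary by corollary \ref{two}.

The necessity of $h=O(n^\beta)$ is automatic if $\beta=1$. For $\beta<1$ it is proved in section 3, together with (iii). $\Box$

\subsection{The CUSUM statistic}

Let $U_k=\sum_{t\le k}(Z_t-\bar Z)$, and let $C_n$ be an estimator of $C$. Up to negligible end terms, the statistic of AR is
\[
\hat T_n=\max_{1\le k\le n}\frac1n\,U_k^TC_n^{-1}U_k .
\]
We put $\hat T_n=0$ if $C_n$ is singular.

\begin{corollary}\label{test}
Assume \eqref{dmr}, and let $C$ be nonsingular. Let $C_n=\hat C_n$ with uniformly bounded windows satisfying condition (c) of theorem \ref{win}, or let $C_n=\bar C_n$ with a bandwidth $h_n=o(n^{2/3})$. Then
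\[
\hat T_n\Rightarrow\sup_{0\le x\le1}\sum_{j=0}^L(W_j^0(x))^2,
\]
where the $W^0_j$ are independent Brownian bridges.
\end{corollary}

\pf{Corollary \ref{test}}
Doukhan, Massart and Rio (1994) proved the functional central limit theorem for every centered, strictly stationary real sequence $\{V_t\}$ in $L^2$ with $\sum_k\int_0^{\alpha_V(k)}Q_{V_0}^2<\infty$. Apply this to the linear combinations of the coordinates of $Y_t$. The process $n^{-1/2}\sum_{t\le nx}Y_t$ is then tight, with continuous limit points, and its increment over $[x,x']$ has the limit $N(0,(x'-x)C)$. By mixing, increments over disjoint intervals are asymptotically independent. So the limit is a Brownian motion with covariance $C$. Since $C_n\to C$ in probability, the continuous mapping theorem completes the proof. $\Box$

\section{The counterexample}

In this section we finish the proof of theorem \ref{main}. We may assume $\beta<1$, so that $r>1$ and $\kappa<r$. We may also assume $h=o(n)$. The example is a white noise with rare, long bursts of volatility. Long excursions are a classical source of counterexamples to central limit theorems, as in Davydov (1973) and Doukhan, Massart and Rio (1994). Here the functional central limit theorem holds, and the lengths of the bursts are matched to the bandwidth or to the sample size.

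\medskip\noindent\textbf{Model:}
For dyadic $\ell$, let $d_\ell\in(0,1]$ with $\sum_\ell d_\ell<\infty$. These numbers are chosen in step 4. Put
\[
\nu=p+1/\theta,\qquad \pi_\ell=d_\ell^{\,\nu}\ell^{-1/\theta},\qquad M_\ell=\ell^{2/(p\theta)}.
\]
Let $J_{\ell,i}$, $i\in\mathbb Z$, be Bernoulli variables with mean $\pi_\ell/\ell$, and let $\zeta_t$ be symmetric signs, all independent. Define the strictly stationary process
\begin{equation}\label{model}
X_t=\zeta_t\Big(1+\sum_\ell M_\ell N_{\ell,t}\Big)^{1/2},\qquad N_{\ell,t}=\sum_{t-\ell\le i<t}J_{\ell,i}.
\end{equation}

\step{1: The model belongs to $\M(p,\theta)$.}
The variable $N_{\ell,t}$ is binomial with mean $\pi_\ell\le1$. All its factorial moments are at most $\pi_\ell$, so $EN_{\ell,t}^{p/2}\lesssim\pi_\ell$. Hence
\[
\|X_0^2\|_{p/2}\lesssim1+\sum_\ell M_\ell\pi_\ell^{2/p}\le1+\sum_\ell d_\ell<\infty .
\]
The sequences $\{X_t;t\le0\}$ and $\{X_t;t\ge k\}$ share only the variables $J_{\ell,i}$ with $k-\ell\le i<0$. Setting these to zero in the second sequence makes it independent of the first. It changes that sequence with probability at most $\sum_{\ell>k}\pi_\ell$. Thus $\alpha(k)\le2\sum_{\ell>k}\pi_\ell$, and
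\[
\sum_k\alpha(k)^\theta\le2\sum_\ell\ell\pi_\ell^\theta\le2\sum_\ell d_\ell<\infty .
\]
Because of the independent signs, $\{X_t\}$ is a martingale difference sequence and $C$ is diagonal. We have $c_{00}=\sum_\ell M_\ell^2\ell^2\,\mathrm{var}(J_{\ell,0})>0$, and $c_{ii}=EX_0^2X_i^2\ge1$ for $i\ge1$. So $C$ is nonsingular.

\step{2: The effect of one burst.}
For either estimator, the $(0,0)$ entry is $\Phi(z)=n^{-1}z^TA_nz$. Here $z=(X_t^2)$, and $A_n$ is given by \eqref{ahat} or \eqref{abar}. In both formulas the first term is nonnegative, and it is at least $1/2$ when $s,t\le n$ and $|s-t|\le x_0h$, for a fixed $x_0\in(0,1/2]$. The other terms are $O(h/n)$.

Let $u$ be the indicator vector of an interval of length $\ell\ge h$ in $[1,n]$. Then $u^TA_nu\ge x_0\ell h/2-O(\ell^2h/n)$. So there is a constant $x_1\in(0,1/2)$ such that
\begin{equation}\label{burst}
\Phi(u)\gtrsim\ell h/n\qquad\text{whenever } h\le\ell\le x_1n .
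\end{equation}
For large $n$ choose a dyadic $\ell=\ell_n$ in this range as follows:
\[
x_1n/2<\ell\le x_1n\quad\text{if }\kappa\le r-1,\qquad\quad h\le\ell<2h\quad\text{if }\kappa>r-1 .
\]
Then $\ell_n\to\infty$, and the choice does not depend on the numbers $d_\ell$.

For $0\le i<n/2$, let $u_i$ be the indicator vector of $(i,i+\ell]$. Let $z^0$ be obtained from $z$ by setting $J_{\ell,i}=0$ for this $\ell$ and all these $i$. The absolute row sums of $A_n$ are $O(h)$, and $0\le Ez_t^0\le EX_0^2$. Since $M_\ell\to\infty$, \eqref{burst} gives, for large $n$ and uniformly in $i$,
\begin{equation}\label{jump}
E\{\Phi(z^0+M_\ell u_i)-\Phi(z^0)\}=M_\ell^2\Phi(u_i)+O(M_\ell\ell h/n)\gtrsim M_\ell^2\ell h/n .
\end{equation}

\step{3: A lower bound for the error.}
Consider those large $n$ for which $h\ge n^\beta$, and put $q=\pi_\ell/\ell$. We claim that $nq\le1/2$. Since $d_{\ell_n}\to0$, it is enough that $n\ell^{-1-1/\theta}$ be bounded. This is clear when $\ell>x_1n/2$. In the other case $\ell\ge n^\beta$, and by \eqref{beta} the inequality $\beta(1+1/\theta)\ge1$ is equivalent to the assumption $\theta\le1-4/p$.

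The variables $J_{\ell,i}$, $0\le i<n/2$, are independent of $z^0$. They all vanish with probability at least $1/2\ge nq$, and then $z=z^0$. For each $i$, the probability that $J_{\ell,i}$ is the only nonzero one is at least $q/2$, and then $z=z^0+M_\ell u_i$. These events are disjoint, so
\begin{align*}
E|\Phi(z)-c_{00}|^r&\ge\frac q2\sum_iE\big\{|\Phi(z^0)-c_{00}|^r+|\Phi(z^0+M_\ell u_i)-c_{00}|^r\big\}\\
&\ge\frac q4\sum_i\big|E\{\Phi(z^0+M_\ell u_i)-\Phi(z^0)\}\big|^r .
\end{align*}
The last line uses $|x|^r+|y|^r\ge|x-y|^r/2$ and Jensen's inequality. By \eqref{jump} and the choice of $\ell$, with $g$ as in \eqref{g},
\begin{equation}\label{low}
E|\Phi(z)-c_{00}|^r\gtrsim\frac{n\pi_\ell}{\ell}\Big(\frac{M_\ell^2\ell h}{n}\Big)^r=d_\ell^{\,\nu}\,\ell^{r-1-\kappa}h^rn^{1-r}\gtrsim d_{\ell_n}^{\,\nu}\Big(\frac{h}{n^\beta}\Big)^g .
\end{equation}

\step{4: Choice of $d_\ell$.}
Suppose that $h_n/n^\beta$ is unbounded. Choose $n_1<n_2<\cdots$ such that the $\ell_{n_j}$ are distinct and $(h_{n_j}/n_j^\beta)^g\ge j^{2\nu+1}$. Put $d_\ell=j^{-2}$ for $\ell=\ell_{n_j}$, and $d_\ell=1/\ell$ for all other $\ell$. By \eqref{low}, the error tends to infinity along $n_j$. This proves the necessity of $h_n=O(n^\beta)$.

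For (iii), take $d_\ell=(1+\log_2\ell)^{-2}$. If $h_n=\lfloor n^b\rfloor$ with $\beta<b<1$, the right side of \eqref{low} is at least a constant multiple of $n^{(b-\beta)g}(\log n)^{-2\nu}$, which tends to infinity. The proof of theorem \ref{main} is complete. $\Box$

\medskip\noindent\textbf{Example:}
Theorems 2 and 3 of AR assume moments of orders $4+2\delta$ and $8+\delta$, together with $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. Take the same $\delta$ in all three conditions. For strictly stationary processes this is the class $\M(p,\theta)$ with $p=\max(4+2\delta,8+\delta)$ and $\theta=\delta/(2+\delta)$. Those theorems compare $\bar C_n$ with nonrandom matrices that tend to $C$, so they assert that $E|\bar C_n-C|^2\to0$. For $r=2$ we find $\kappa<1$, and the exact condition is $h_n=O(n^\beta)$ with
\[
\beta=\frac{2+\delta}{16+2\delta}\quad(\delta\le4),\qquad\quad\beta=\frac{\delta-2}{2\delta}\quad(\delta\ge4).
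\]
Table 1 lists some values. We always have $\beta<1/2$, and $\beta<0.3$ when $\delta<5$.

\begin{table}[h]
\centering
\caption{Exact mean square bandwidth exponent under the assumptions of AR.}
\medskip
\begin{tabular}{c|cccc}
\hline
$\delta$&1&2&4&8\\ \hline
$p$&9&10&12&20\\
$\theta$&1/3&1/2&2/3&4/5\\
$\beta$&1/6&1/5&1/4&3/8\\ \hline
\end{tabular}
\end{table}

The gap is in step 2 of the proof of their theorem 2. A variance bound is applied there to products of four observations, which have too few moments for the assumed mixing rate. By theorem \ref{main}, for $p>8$ the whole range $b<1/2$ is valid on $\M(p,\theta)$ if and only if $\theta\le1-8/p$.

\section{Conclusion}

For strictly stationary processes, a fixed number of lags and nonrandom diverging bandwidths, three separate limits govern the estimation of Bartlett's matrix. Rare bursts restrict $L^r$ consistency on $\M(p,\theta)$, for $1\le r\le2$ and $p>4r$, to $h_n=O(n^\beta)$ with $\beta$ given by \eqref{beta}. The end terms of the uncentered estimator of AR restrict it to $h_n=o(n^{2/3})$, even for independent data. The centered truncated estimator is consistent in probability under \eqref{dmr} for all $h_n=o(n)$, and this range cannot be enlarged. Thus the mean square theorems of AR need stronger assumptions. Their null limit for the CUSUM statistic, with $C$ nonsingular, holds without eighth moments and for a wider range of bandwidths than they state.

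\begin{thebibliography}{99}
\small
\bibitem{} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
\bibitem{} Atchad\'e, Y. F. and Cattaneo, M. D. (2011). Limit theorems for quadratic forms of Markov chains. arXiv:1108.2743.
\bibitem{} Azizzadeh, F. and Rezakhah, S. (2012). The CUSUM test for detecting structural changes in strong mixing processes. arXiv:1203.0097.
\bibitem{} Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{J. Roy. Statist. Soc. Suppl.} 8, 27--41.
\bibitem{} Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.
\bibitem{} Davidson, J. (2020). A new consistency proof for HAC variance estimators. \emph{Economics Letters} 186, 108811.
\bibitem{} Davydov, Yu. A. (1973). Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18, 312--328.
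\bibitem{} Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\bibitem{} de Jong, R. M. (2000). A strong consistency proof for heteroskedasticity and autocorrelation consistent covariance matrix estimators. \emph{Econometric Theory} 16, 262--268.
\bibitem{} de Jong, R. M. and Davidson, J. (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. \emph{Econometrica} 68, 407--423.
\bibitem{} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\bibitem{} Hansen, B. E. (1992). Consistent covariance matrix estimation for dependent heterogeneous processes. \emph{Econometrica} 60, 967--972.
\bibitem{} Jansson, M. (2002). Consistent covariance matrix estimation for linear processes. \emph{Econometric Theory} 18, 1449--1459.
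\bibitem{} Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26, 1218--1245.
\bibitem{} Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.
\bibitem{} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\end{thebibliography}

\end{document}
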